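# Cloning Blindfolded Experts at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies learned by behavioral cloning are often trained on a few tasks and deployed on many. Zisselman et al. (2025) observed that they transfer better when task information is hidden from the demonstrator. They proposed a bound of order $H(\sqrt{I/m}+\log|\Pi|/n)$ for $m$ tasks, $n$ demonstrations per task, horizon $H$, policy class $\Pi$ and task information $I$. In this paper, we determine the minimax rate of this problem up to universal constants. The rate is attained by cloning the expert on random subsets of tasks and taking a vote. Its dependence on the demonstrations is $(1+H/m)/(mn)$ in place of $H/n$, it is at most linear in $I$, and it does not involve the number of actions. The matching lower bound shows that the earlier inequality cannot hold in general. We also prove that any learner confined to $\Pi$, including ordinary behavioral cloning, can lose a factor of order $\min\{H,m\}$, even when $I=0$.

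## 1 Introduction

Behavioral cloning (BC) fits a policy to an expert's actions by supervised learning. On a single task with a deterministic expert, its worst-case behavior is well understood. For returns in $[0,R]$ and a class $\Pi$ containing the expert, $n$ demonstrations give a performance gap of order $R\log|\Pi|/n$ at every horizon [1].

Much less is known when the policy must solve tasks that were never demonstrated. Keeping one trajectory from each of $m$ tasks and applying [1] gives $R\log|\Pi|/m$, which is vacuous for a large model and few tasks. Zisselman et al. [2] showed experimentally that a *blindfold* on the expert improves generalization. Their Theorem 3.1 bounds the performance gap of BC, with probability $1-2\delta$ and up to constants and lower-order terms, by

$$
RH\left(\mathcal E_{gen}+\mathcal E_{opt}+\sqrt{\frac{I_{T;Z}|\mathcal A|\log(|\mathcal A|/\delta)}{m}}+\frac{\log(|\Pi|m/\delta)}{n}\right). \tag{1}
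$$

Here $I_{T;Z}$ is the information that the expert's representation carries about the task, and $\mathcal E_{gen},\mathcal E_{opt}$ are the errors of the expert and of the optimizer. What is the best guarantee that a blindfold can provide?

We answer this question by separating two things the learner must find: the expert's representation, from a class $\Phi$, and the rule that turns it into actions, from a class $\mathcal G$. For an optimal expert with $I_{T;Z}\le I$, and with $d=\log|\mathcal G|$, the minimax expected gap is of order

$$
R\min\left\{1,\ \frac{\log|\Phi|}{m}+\min\left\{\frac dm,\ \frac d{mn}\Big(1+\frac Hm\Big)+\frac{HI}{\log\big(e+\min\{m,\,m^2nI/d\}\big)}\right\}\right\}.
$$

No logarithmic factors are hidden. The upper bound uses a vote among policies cloned on random subsets of tasks, and we prove that no policy selected from $\Pi$ can attain it in general. The lower bound also provides a counterexample to (1). Our result thus corrects (1) where it is too optimistic and improves it where it is loose.

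## 2 Problem formulation

We adopt the multi-task model of [2].

**Setting.** A task $\theta\sim P_0$ is a Markov decision process with horizon $H$. All tasks share the observation space $\mathcal X$ and the action space $\mathcal A$, and all spaces are countable. Rewards lie in $[0,1]$ and, as in [1], sum to at most $R\le H$ along every trajectory. A policy acts on the history $\tau^h=(x^0,a^0,r^0,\dots,x^h)$. We write $\mathbb P_\theta^\pi$ for its trajectory law, $J_\theta(\pi)$ for its expected return, and $\pi^*_\theta$ for an optimal policy. The quantity of interest is

$$
\mathrm{Gap}(\pi):=\mathbb E_{T\sim P_0}\big[J_T(\pi_T^*)-J_T(\pi)\big].
$$

**Behavioral cloning.** The data are $m$ independent blocks $D_i=(\theta_i,\tau_{i1},\dots,\tau_{in})$. In each block, $\theta_i\sim P_0$ and the trajectories are independent draws from $\mathbb P_{\theta_i}^{\pi^E}$, where $\pi^E$ is the expert. The learner receives unmasked trajectories.

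An *encoder* $\phi$ maps histories to a set $\mathcal Z$, and a *decoder* $g$ maps $\mathcal Z$ to $\mathcal A$. For finite classes $\Phi$ and $\mathcal G$, the policy class is

$$
\Pi=\{g\circ\phi:\ g\in\mathcal G,\ \phi\in\Phi\},
$$

whose size we count as $|\Phi||\mathcal G|$. An encoder may be a mask followed by a memory update, and $|\Phi|=1$ means that the representation is known. Every class of deterministic policies has this form: take $\Phi=\Pi$ and let $\mathcal G$ contain only the identity.

**Additional notation.** Logarithms are natural and $[t]=\{1,\dots,t\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 3 Generalization analysis

We first state the counterparts of the assumptions in [2].

**Assumption 1.** The expert is deterministic and realizable: $\pi^E=g^E\circ\phi^E$ for some unknown $g^E\in\mathcal G$ and $\phi^E\in\Phi$.

Draw $T\sim P_0$, a trajectory $\tau\sim\mathbb P_T^{\pi^E}$, and an independent uniform step $U\in\{0,\dots,H-1\}$. The expert's representation is $Z=\phi^E(\tau^U)$, and $I_{T;Z}$ is its mutual information with $T$. The expert need not be optimal. Its error is

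$$
\mathcal E_{gen}:=\mathbb E_{T\sim P_0}\,\mathbb E_{\tau\sim\mathbb P_T^{\pi^*_T}}\Big[\frac1H\sum_{h=0}^{H-1}\mathbf 1\big(\pi^E(\tau^h)\ne a^h\big)\Big].
$$

**Assumption 2.** A cloning oracle maps an encoder and a collection of blocks to a decoder in $\mathcal G$. It is deterministic and ignores the order of the blocks. When given $\phi^E$, it mispredicts at most a fraction $\mathcal E_{opt}$ of the actions in its input.

Order invariance can be enforced by sorting the input. Exact minimization of the logarithmic or the indicator loss gives $\mathcal E_{opt}=0$.

**Task-bagged cloning.** Let $k=\lfloor m/4\rfloor$ and $N=\lceil8\log(9Hmn/\delta)\rceil$.

1. Draw $N$ sets of tasks independently. For each set, choose $t$ uniformly from $\{2k,\dots,3k-1\}$ and then a uniform $k$-subset of $[t]$.
2. For each $\phi\in\Phi$, run the oracle on each of the $N$ sets. Let $\pi_\phi$ play, at every step, the action proposed most often by the $N$ resulting policies. Ties are broken in a fixed order.
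3. Return the policy $\tilde\pi\in\{\pi_\phi\}_{\phi\in\Phi}$ that reproduces, without any mistake, the largest number of the held-out trajectories $\tau_{i1}$, $3k<i\le4k$.

For $I\ge0$ and $d=\log|\mathcal G|$, define

$$
v=\frac d{mn},\qquad \kappa=m\min\Big\{1,\frac Iv\Big\},\qquad
\Psi=v\Big(1+\frac Hm\Big)+\frac{HI}{\log(e+\kappa)},\qquad
\rho=\min\Big\{\frac dm,\Psi\Big\},
$$

with $\rho=0$ when $|\mathcal G|=1$. Our main result is the following.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, with $m\ge4$, $\delta\in(0,1/2]$ and $I_{T;Z}\le I$. With probability at least $1-\delta$,*

$$
\mathrm{Gap}(\tilde\pi)\lesssim RH(\mathcal E_{gen}+\mathcal E_{opt})+R\left(\frac{\log(|\Phi|/\delta)}m+\rho\right).
$$

*The same bound holds for $\mathbb E\,\mathrm{Gap}(\tilde\pi)$ with $\log|\Phi|$ in place of $\log(|\Phi|/\delta)$.*

The proof is in Appendix A. The algorithm does not need to know $I$. We now discuss the terms in turn.

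The term $\log|\Phi|/m$ is the cost of finding the representation, and only additional tasks reduce it. The decoder is instead learned from all $mn$ trajectories. Its cost $v(1+H/m)$ is smaller than the corresponding term $H\log(|\Pi|m/\delta)/n$ of (1) by a factor of at least $m\min\{m,H\}/2$, and it is free of the horizon once $m\ge H$.

The remaining term of $\Psi$ is the cost of task information. Since $\min\{d/m,HI\}\le\sqrt{HId/m}$, we have

$$
\rho\le\sqrt{\frac{HI\log|\mathcal G|}{m}}+\frac{\log|\mathcal G|}{mn}\Big(1+\frac Hm\Big),
$$

which gives a valid form of the $\sqrt{I/m}$ law. Since $\rho\le d/m$, the theorem also recovers the rate $R\log(|\Pi|/\delta)/m$ implied by [1]. Unlike that rate, it can be small when $\log|\mathcal G|\gg m$.

**Why the vote helps.** Small $I_{T;Z}$ makes the frequency of a decoder's mistakes similar across tasks. It does not control how those mistakes are distributed among episodes. A clone may pack its mistakes into a few episodes on the training tasks and scatter them over $H$ times as many episodes on a new task. For a vote over subsets, the prediction at each $z$ is sensitive to only a bounded number of training tasks. Consequently, only an $O(1/m)$ share of the mistakes can be scattered in this way. Lemma A.7 makes this precise.

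**Relaxing assumptions.** When $|\mathcal G|\ge2$, the proof never uses $g^E\in\mathcal G$. A misspecified decoder class is therefore covered, with its training error charged to $\mathcal E_{opt}$.

## 4 Lower bounds

We now show that the statistical terms of Theorem 3.1 cannot be improved. A learner here knows $\Phi$ and $\mathcal G$, may randomize, and may return any history-dependent policy. Call an instance *clean* if it has two actions and finitely many tasks, and its expert satisfies Assumption 1 and is optimal in every task. On such instances, exact cloning has $\mathcal E_{gen}=\mathcal E_{opt}=0$. The proofs are in Appendix B.

### 4.1 Arbitrary learners

**Theorem 4.1.** *Fix positive integers $m,n,H,F,G$ and reals $R\in(0,H]$ and $I\ge0$. Compute $\rho$ with $d=\log G$. For every learner, there is a clean instance with $|\Phi|\le F$, $|\mathcal G|\le G$ and $I_{T;Z}\le I$ on which*

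$$
\mathbb E\,\mathrm{Gap}\gtrsim R\min\Big\{1,\frac{\log F}m+\rho\Big\}.
$$

*If $F\ge2$ and $\delta\in(0,1/8]$, there is also such an instance on which, with probability greater than $\delta$,*

$$
\mathrm{Gap}\gtrsim R\min\Big\{1,\frac{\log(F/\delta)}m+\rho\Big\}.
$$

**Consequences for (1).** For every $m$ and $n$, the proof gives a clean instance with $H=R=1$, $|\Pi|=2^m$ and $I_{T;Z}=0$ on which $\mathrm{Gap}\ge1/32$ with probability at least $1/7$. On these instances, (1) tends to zero as $n\to\infty$. Hence (1) is false as a general bound, whatever finite constant multiplies its square root. Adding a term that vanishes with $m$ uniformly over instances does not repair it.

The difficulty lies in the use of [3, Theorem 1]. That result concerns a predictor that reads the output of a fixed encoder, whereas the clone in [2] reads the unmasked history. Knowing the encoder does not restore (1) with a universal constant either: for $F=H=I=1$ and $d\ge m$, Theorem 4.1 gives a gap of order at least $R/\log(e+m)$ for all $n$. These remarks do not affect the experimental findings of [2].

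### 4.2 Proper learners

A learner is *proper* if it always returns a member of $\Pi$. Ordinary BC is proper under every tie-breaking rule.

**Theorem 4.2.** *Fix positive integers $m,n,H,G$ with $d=\log G\ge4m$, and $R\in(0,H]$. There are classes with $|\Phi|=1$ and $|\mathcal G|=G$ such that every proper learner has*

$$
\mathbb E\,\mathrm{Gap}\gtrsim R\min\{1,Hv\}
$$

*on some clean instance with $I_{T;Z}=0$.*

On the same instances, task-bagged cloning has expected gap $O(Rv(1+H/m))$. When $Hv\le1$, it therefore beats every proper learner by a factor of order $\min\{H,m\}$.

## 5 Related works

**Imitation learning theory.** Compounding errors and their minimax cost on one task are studied in [4, 5], and the horizon-free analysis of BC is due to Foster et al. [1]. The closest work is [2], from which we take the model and the idea of measuring the demonstrator's task information. Other multi-task guarantees use demonstrations from the new task [6] or fine-tuning in additional environments [7].

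**Bagging and voting.** Bagging is due to Breiman [8], and votes of consistent classifiers are optimal PAC learners [9, 10]. We borrow two proof techniques. The covariance argument in Lemma A.7 adapts the stability analysis of Soloff et al. [11]. Averaging over prefixes and the two-martingale argument in Lemma A.8 come from Aden-Ali et al. [12]. Our addition is to combine stability across tasks with a change of measure, so that information at one step controls the error of a whole trajectory. The lower bounds build on the unseen-label argument of [13] and the absorbing failure states of [4, 5]. Hiding the target among many consistent hypotheses is a standard device against proper learners [14].

**Information bottleneck.** Kawaguchi et al. [3] give square-root generalization bounds with problem-dependent factors. For classification with independent samples, Hafez-Kolahi et al. [15] show that an entropy constraint alone can require a sample size exponential in entropy over accuracy. Our $I/\log m$ regime is the task-level counterpart of their result.

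## 6 Conclusion

We determined the minimax rate for cloning a blindfolded expert, jointly in the numbers of tasks and demonstrations, the horizon, the task information and the class sizes. A blindfold allows demonstrations to substitute for tasks when learning how the expert acts on its representation. It does not reduce the worst-case number of tasks needed to find that representation.

Our analysis is limited to deterministic experts and finite classes. The algorithm also makes $N|\Phi|$ oracle calls, so it is practical only for a short list of candidate encoders.

## References

[1] D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[2] E. Zisselman, M. Mutti, S. Francis-Meretzki, E. Shafer, A. Tamar. Blindfolded experts generalize better: Insights from robotic manipulation and videogames. NeurIPS, 2025.

[3] K. Kawaguchi, Z. Deng, X. Ji, J. Huang. How does information bottleneck help deep learning? ICML, 2023.

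[4] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[5] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.

[6] S. Arora, S. S. Du, S. Kakade, Y. Luo, N. Saunshi. Provable representation learning for imitation learning via bi-level optimization. ICML, 2020.

[7] A. Z. Ren, S. Veer, A. Majumdar. Generalization guarantees for imitation learning. arXiv:2008.01913.

[8] L. Breiman. Bagging predictors. Machine Learning, 1996.

[9] S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.

[10] K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.

[11] J. A. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.

[12] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

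[13] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

[14] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[15] H. Hafez-Kolahi, S. Kasaei, M. Soleymani-Baghshah. Do compressed representations generalize better? arXiv:1909.09706.

## A Proofs

Write $\eta=\mathcal E_{opt}$ and $\lambda=\log(9/\delta)$, and note that $k\ge m/7$. We say that an inequality holds *at level $j$* if both of the following are true:

- it holds with probability at least $1-je^{-\lambda}$;
- with $\lambda$ replaced by zero, it holds between the expectations of its two sides.

For the probability statements we assume $k\ge12\lambda$, since otherwise the theorem follows from $\mathrm{Gap}\le R$. The expectation statements do not use this condition. For a deterministic policy $\pi$, let

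$$
\mathrm{err}(\pi)=\mathbb E_T\,\mathbb P_T^{\pi^E}\big(\exists h:\ \pi(\tau^h)\ne a^h\big).
$$

**Theorem A.1 (Theorem 3.1).** *At level 9,*

$$
\mathrm{Gap}(\tilde\pi)\lesssim RH(\mathcal E_{gen}+\eta)+R\Big(\frac{\log|\Phi|+\lambda}m+\rho\Big).
$$

*Proof.* We have

$$
\begin{aligned}
\mathrm{Gap}(\tilde\pi)
&\le RH\mathcal E_{gen}+R\,\mathrm{err}(\tilde\pi)\\
&\le RH\mathcal E_{gen}+R\Big(4\,\mathrm{err}(\pi_{\phi^E})+\frac{2\log|\Phi|+4\lambda}k\Big)\\
&\lesssim RH(\mathcal E_{gen}+\eta)+R\Big(\frac{\log|\Phi|+\lambda}m+\rho\Big).
\end{aligned}
$$

The first line applies Lemma A.2 to the pairs $(\pi_T^*,\pi^E)$ and $(\pi^E,\tilde\pi)$, with a union bound over steps for the first pair. The second line is Lemma A.3 and the third is Lemma A.4. ∎

It remains to prove the lemmas. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence every random variable $Y\in[0,1]$ satisfies

$$
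\mathbb E\,e^{\mathbb EY/2-Y}\le1,\qquad \mathbb E\,e^{Y-2\mathbb EY}\le1. \tag{2}
$$

By the inequalities of Markov and Jensen, a bound $\mathbb Ee^X\le c$ gives $X\le\log c+\lambda$ at level 1.

**Lemma A.2.** *For any policy $\pi$ and any deterministic policy $\pi'$,*

$$
J_\theta(\pi)-J_\theta(\pi')\le R\,\mathbb P_\theta^\pi\big(\exists h:\ \pi'(\tau^h)\ne a^h\big).
$$

*Proof.* A trajectory whose actions all agree with $\pi'$ is at least as likely under $\pi'$ as under $\pi$. Returns are nonnegative, and each remaining trajectory has return at most $R$. ∎

**Lemma A.3 (Encoder selection).** *At level 2, $\mathrm{err}(\tilde\pi)\le4\,\mathrm{err}(\pi_{\phi^E})+(2\log|\Phi|+4\lambda)/k$.*

*Proof.* Condition on the first $3k$ blocks and on the sampled sets, which fixes the candidates. The $k$ held-out trajectories are independent draws from $\mathbb E_T\mathbb P_T^{\pi^E}$. Let $\widehat{\mathrm{err}}(\pi)$ be the fraction of them on which $\pi$ makes a mistake. By (2), summed over $\Phi$ for the first bound,

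$$
\mathbb E\,e^{k(\mathrm{err}(\tilde\pi)/2-\widehat{\mathrm{err}}(\tilde\pi))}\le|\Phi|,\qquad
\mathbb E\,e^{k(\widehat{\mathrm{err}}(\pi_{\phi^E})-2\,\mathrm{err}(\pi_{\phi^E}))}\le1.
$$

Combine these with $\widehat{\mathrm{err}}(\tilde\pi)\le\widehat{\mathrm{err}}(\pi_{\phi^E})$. ∎

From here on the encoder is $\phi^E$. Let $Q_\theta$ be the law of $Z$ given $T=\theta$, and let $Q=\mathbb E_TQ_T$. Set $\iota(\theta)=\mathrm{KL}(Q_\theta\|Q)$, so that $\mathbb E\,\iota(T)\le I$. For $B\subseteq\mathcal Z$, define

$$
L_\theta(B)=\mathbb P_\theta^{\pi^E}\big(\exists h:\ \phi^E(\tau^h)\in B\big),\qquad L(B)=\mathbb E_TL_T(B).
$$

These set functions are monotone and subadditive, and $L_\theta(B)\le HQ_\theta(B)$. For a random set $B_\omega$ and $c>0$,

$$
L_\theta\big(\{z:\ \mathbb P_\omega(z\in B_\omega)\ge c\}\big)\le c^{-1}\,\mathbb E_\omega L_\theta(B_\omega), \tag{3}
$$

because a trajectory that meets the set on the left meets $B_\omega$ with probability at least $c$.

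For a $k$-set $S\subseteq[3k]$, let $B_S$ be the set of $z$ at which the decoder fitted on $(D_i)_{i\in S}$ differs from $g^E$. Its errors per step and per trajectory, on its own tasks and on a new task, are

$$
q_S^{in}=\frac1k\sum_{i\in S}Q_{\theta_i}(B_S),\quad
\ell_S^{in}=\frac1k\sum_{i\in S}L_{\theta_i}(B_S),\quad
q_S^{out}=Q(B_S),\quad \ell_S^{out}=L(B_S).
$$

A subscript $t$ in place of $S$ denotes the average over all $k$-subsets of $[t]$. For an index set $O$, let $f_O(z)$ be the fraction of $k$-subsets $S\subseteq O$ with $z\in B_S$, and let $V_O=\{z:f_O(z)\ge1/8\}$. Finally, for a parameter $K\ge e$, define a trimmed loss and its leave-one-out average:

$$
W_\theta(B)=\Big(L_\theta(B)-\frac{H\iota(\theta)}{\log K}\Big)_+\in[0,1],\qquad
\nu_t=\frac1t\sum_{i=1}^tW_{\theta_i}\big(V_{[t]\setminus\{i\}}\big).
$$

**Lemma A.4 (Error of the vote).** *At level 7, $\mathrm{err}(\pi_{\phi^E})\lesssim H\eta+\rho+\lambda/m$.*

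*Proof.* If $|\mathcal G|=1$, then $\pi_{\phi^E}=\pi^E$. Assume therefore that $d\ge\log2$.

Given the data, each voter errs at $z$ independently with probability

$$
\bar f(z)=\frac1k\sum_{t=2k}^{3k-1}f_{[t]}(z).
$$

Let $V=\{\bar f\ge1/4\}$, and let $\tilde B$ be the set on which the vote errs. A wrong vote requires at least half of the voters to be wrong. By Hoeffding's inequality, each $z\notin V$ lies in $\tilde B$ with probability at most $e^{-N/8}$. Thus

$$
\mathbb E\,L(\tilde B\setminus V)\le He^{-N/8}\le\frac{e^{-\lambda}}{mn},
$$

and $\mathrm{err}(\pi_{\phi^E})\le L(V)+1/(mn)$ at level 1. Since $1/(mn)\lesssim v\le\rho$, it suffices to bound $L(V)$. We use Lemmas A.6 and A.8, which together hold at level 6.

By (3) and Lemma A.6,

$$
L(V)\le\frac4k\sum_{t=2k}^{3k-1}\ell_t^{out}\lesssim H\eta+\frac{d+\lambda}m.
$$

This proves the claim when $d/m\le\Psi$.

Suppose now that $\Psi<d/m$. Every $z\in V$ belongs to $V_{[t]}$ for at least one eighth of the values of $t$. Therefore

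$$
\begin{aligned}
L(V)&\le\frac8k\sum_{t=2k}^{3k-1}L(V_{[t]})\\
&\le\frac{32}k\sum_{t=2k+1}^{3k}\nu_t+\frac{8HI}{\log K}+\frac{32\lambda}k\\
&\lesssim H\eta+v+\frac{HK}m\Big(\eta+v+I+\frac\lambda{mn}\Big)+\frac{HI}{\log K}+\frac\lambda m.
\end{aligned}
$$

The first line uses (3), the second uses Lemma A.8, and the third uses Lemmas A.7 and A.6.

Choose $K=e\sqrt{1+\kappa}$. Then $K\lesssim m$ and $\log K\ge\frac12\log(e+\kappa)$. Moreover,

$$
\frac{K(v+I)}m\lesssim\frac vm+\frac I{\log(e+\kappa)}.
$$

Indeed, if $\kappa<1$, then $I<v$ and $K\le4$. If $\kappa\ge1$, then $\max\{v,I\}/m=I/\kappa$ and $K/\kappa\lesssim1/\log(e+\kappa)$. Writing $\lambda/(mn)=v\lambda/d$, we obtain

$$
L(V)\lesssim H\eta+\Big(1+\frac\lambda d\Big)\Psi+\frac\lambda m.
$$

The claim follows because $\lambda\Psi/d\le\lambda/m$. ∎

**Lemma A.5 (Change of measure).** *For all $\theta$, $B$ and $K\ge e$,*

$$
Q(B)\le2Q_\theta(B)+2\iota(\theta),\qquad Q_\theta(B)\le KQ(B)+\frac{\iota(\theta)}{\log K}.
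$$

*Proof.* For every real $\xi$, the Donsker–Varadhan inequality gives

$$
\xi Q_\theta(B)\le\iota(\theta)+\log\big(1+(e^\xi-1)Q(B)\big)\le\iota(\theta)+(e^\xi-1)Q(B).
$$

Take $\xi=-1$ and $\xi=\log K$. ∎

**Lemma A.6 (Errors of the individual fits).** *At level 4, simultaneously for $2k\le t\le3k$,*

$$
\ell_t^{in}\le2H\eta+\frac{2(d+\lambda)}{kn},\qquad
\ell_t^{out}\le2H\eta+\frac{2(d+\lambda)}k,\qquad
q_t^{out}\le8\eta+\frac{8(d+\lambda)}{kn}+24I.
$$

*Proof.* Let $(X,w,\eta')$ be one of the triples $(q^{in},kn,\eta)$, $(\ell^{in},kn,H\eta)$ and $(\ell^{out},k,H\eta)$. We claim that

$$
\mathbb E\,e^{w(X_S/2-\eta')}\le|\mathcal G|. \tag{4}
$$

Fix $g\in\mathcal G$ and apply (2) to the following $w$ independent variables.

- For $q^{in}$, condition on the tasks and use the fraction of steps on which $g$ errs in each trajectory.
- For $\ell^{in}$, condition on the tasks and use the indicator that $g$ errs somewhere in each trajectory.
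- For $\ell^{out}$, use the fraction of trajectories containing an error in each block, without conditioning.

For the decoder returned by the oracle, the average of these variables is at most $\eta'$. Summing over $g$ proves (4).

Let $M_t$ be the average of $e^{w(X_S/2-\eta')}$ over the $k$-subsets of $[t]$. It is a U-statistic of the blocks, and hence a nonnegative reverse martingale. Jensen's inequality gives $e^{w(X_t/2-\eta')}\le M_t$. By Doob's maximal inequality, and by Jensen's inequality for the expectation, we have at level 1

$$
X_t\le2\eta'+2(d+\lambda)/w\quad\text{for all }2k\le t\le 3k.
$$

It remains to pass from $q^{in}$ to $q^{out}$. Averaging the first inequality of Lemma A.5 over $i\in S$ gives $\mathbb Eq_t^{out}\le2\mathbb Eq_t^{in}+2I$.

For the probability statement, Markov's inequality gives $\mathbb P(\iota(T)>12I)\le1/12$. By Chernoff's bound, at most $k/2$ of the first $3k$ tasks have $\iota>12I$, except with probability $e^{-k/12}\le e^{-\lambda}$. Every $S$ then contains at least $k/2$ tasks with $\iota\le12I$. Averaging Lemma A.5 over these tasks gives $q_S^{out}\le4q_S^{in}+24I$. ∎

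**Lemma A.7 (Leaving one task out).** *For every dataset and every $2k<t\le3k$,*

$$
\nu_t\le16\,\ell_t^{in}+\frac{1152\,HK}t\,q_t^{out}.
$$

*Proof.* Fix the data and let $S$ be a uniform $k$-subset of $[t]$. Its inclusion probability $p=k/t$ lies in $[1/3,1/2]$, so $p(1-p)\ge2/9$. Define

$$
f_i^+(z)=\mathbb P(z\in B_S\mid i\in S),\qquad
f_i^-(z)=\mathbb P(z\in B_S\mid i\notin S)=f_{[t]\setminus\{i\}}(z).
$$

Then $V_{[t]\setminus\{i\}}\subseteq C_i\cup C_i'$, where

$$
C_i=\{f_i^+\ge1/16\},\qquad C_i'=\{f_i^--f_i^+\ge1/16\}.
$$

Lemma A.5 gives $L_{\theta_i}(C_i')\le HKQ(C_i')+H\iota(\theta_i)/\log K$. Hence

$$
\nu_t\le\frac1t\sum_{i=1}^tL_{\theta_i}(C_i)+\frac{HK}t\sum_{i=1}^tQ(C_i'). \tag{5}
$$

By (3), the first term is at most

$$
\frac{16}t\sum_{i=1}^t\mathbb E\big[L_{\theta_i}(B_S)\mid i\in S\big]
=\frac{16}{tp}\,\mathbb E\sum_{i\in S}L_{\theta_i}(B_S)=16\,\ell_t^{in}.
$$

For the second term, fix $z$ and let $O_z=\{i:z\in C_i'\}$. Each $i\in O_z$ satisfies

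$$
\mathrm{Cov}\big(\mathbf 1(z\in B_S),\mathbf 1(i\in S)\big)=p(1-p)\big(f_i^+(z)-f_i^-(z)\big)\le-\frac{p(1-p)}{16}.
$$

The inclusion indicators are negatively correlated, so $\mathrm{Var}\,|S\cap O_z|\le p(1-p)|O_z|$. Also $\mathrm{Var}\,\mathbf 1(z\in B_S)\le f_{[t]}(z)$. Summing the covariances and applying Cauchy–Schwarz yields

$$
\Big(\frac{p(1-p)|O_z|}{16}\Big)^2\le f_{[t]}(z)\,p(1-p)|O_z|.
$$

Thus $|O_z|\le1152f_{[t]}(z)$, and

$$
\sum_{i=1}^tQ(C_i')=\sum_zQ(z)|O_z|\le1152\,q_t^{out}.
$$

Substituting in (5) completes the proof. ∎

**Lemma A.8 (From left-out tasks to new tasks, after [12]).** *At level 2,*

$$
\sum_{t=2k}^{3k-1}L(V_{[t]})\le4\sum_{t=2k+1}^{3k}\nu_t+\frac{kHI}{\log K}+4\lambda.
$$

*Proof.* For $2k<t\le3k$, let $Y_t=W_{\theta_t}(V_{[t-1]})\in[0,1]$. Since $\theta_t$ is independent of the earlier blocks,

$$
\mu_t:=\mathbb E[Y_t\mid D_1,\dots,D_{t-1}]\ge L(V_{[t-1]})-\frac{HI}{\log K}.
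$$

Let $\mathcal S_t$ be generated by the multiset $\{D_1,\dots,D_t\}$ and by $D_{t+1},\dots,D_{3k}$. These $\sigma$-fields decrease in $t$, and $Y_t$ is $\mathcal S_{t-1}$-measurable by order invariance. Exchangeability gives $\mathbb E[Y_t\mid\mathcal S_t]=\nu_t$.

Applying (2) conditionally along the forward and the backward filtration gives

$$
\mathbb E\,e^{\sum_t(\mu_t/2-Y_t)}\le1,\qquad \mathbb E\,e^{\sum_t(Y_t-2\nu_t)}\le1.
$$

Hence $\sum_t\mu_t\le4\sum_t\nu_t+4\lambda$ at level 2. ∎

## B Proofs of the lower bounds

Let $H'=\lceil H/2\rceil$ and $\mathcal A=\{0,1\}$. In all our instances, an episode starts by drawing a *script* from a task-dependent law. The observation displays the script and the current step, and exactly one action is correct.

The correct action pays $R/H$ and advances the step. The other pays nothing and leads to an absorbing observation with zero reward. The expert always acts correctly and earns $R$. A mistake at a step $h<H'$ costs at least $R/2$.

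**Cue instances.** These are indexed by $\sigma\in\{0,1\}^b$, and we set $\sigma_0=0$. A script consists of symbols $c_0,\dots,c_{H-1}\in\{0,\dots,b\}$ and an independent fair bit $y$. Nonzero symbols are called *cues*. A script contains at most one distinct cue, and only at steps $h<H'$. The correct action at step $h$ is $y\oplus\sigma_{c_h}$. The laws of the task labels and of the scripts do not depend on $\sigma$.

We use two pairs of classes.

- *Known encoder.* The only encoder outputs $(h,y,c_h)$, and there is one decoder for each $\sigma$.
- *Unknown encoder.* There is one encoder for each $\sigma$, which outputs $y\oplus\sigma_{c_h}$, and the only decoder is the identity. Here $Z$ is a fair bit in every task, so $I_{T;Z}=0$.

In each family below, every cue has the same probability $w$ of occurring in an episode of a fresh task.

*Proof of Theorem 4.1.* It suffices to obtain each summand of the rate, truncated at one, on a separate family. By Lemma B.1(a), a family in which each cue is absent from the data with probability at least $1/2$ forces a gap of order $Rbw$. This holds both in expectation and with probability at least $1/7>\delta$.

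**The encoder term.** Let $F\ge2$ and use the unknown encoder with $b=\min\{\lfloor\log_2F\rfloor,m\}$. Task $j\in[b]$ has probability $w=1/(2m)$ and always shows cue $j$ at step zero. One further task takes the remaining probability and shows no cue. Each cue is absent from the data with probability at least $1/2$, and

$$
bw\gtrsim\min\{1,\log F/m\}.
$$

The choice $F=2^m$ gives $bw=1/2$, which is the counterexample in Section 4.1.

**The confidence term.** Use the same family with $b=1$ and

$$
w=\min\Big\{\frac12,\frac{\log(1/(4\delta))}{2m}\Big\}.
$$

The cue is absent with probability $(1-w)^m\ge e^{-2mw}\ge4\delta$, so Lemma B.1(b) applies. For $\delta\le1/8$, we have $w\gtrsim\min\{1,\log(1/\delta)/m\}$.

For the remaining terms, let $G\ge2$ and use the known encoder. Put

$$
b_0=\lfloor\log_2G\rfloor,\qquad M=\min\{b_0,m\},\qquad s=\lfloor b_0/M\rfloor,\qquad b=Ms.
$$

Then $2^b\le G$, $b\ge d/4$ and $M\ge\min\{d/2,m\}$.

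**The term $v$.** Use a single task, so that $I_{T;Z}=0$. It shows each cue at step zero with probability $w=1/(4\max\{mn,b\})$. Each cue is absent with probability at least $3/4$, and $bw\gtrsim\min\{1,v\}$. If $b>mn$, this is already a constant, so assume from now on that $b\le mn$.

**The horizon and information terms.** Set $p=1/(4m)$ and

$$
\beta_1=\frac{I}{16\,bp\log(e+\kappa)},\qquad
\beta=\min\Big\{\frac1{4sH'},\ \max\Big\{\frac1{4mn},\beta_1\Big\}\Big\},\qquad
\alpha=\min\Big\{\beta,\frac1{4mn}\Big\}.
$$

There are $M$ tasks of probability $p$ each, and the cues are partitioned so that each of these tasks *owns* $s$ of them. Task $0$ takes the remaining probability and owns none. In any task, the script is chosen among these disjoint alternatives.

- For each cue the task does not own, with probability $\alpha$, show it at all steps $h<H'$.
- For each cue it owns and each $h<H'$, with probability $\beta$, show it at step $h$ only.
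- Otherwise, show no cue.

This defines a distribution because $b\alpha+sH'\beta\le1/2$. A given cue appears in the data with probability at most $mp+mn\alpha\le1/2$.

We next check the information constraint. If $\beta=\alpha$, the law of each $c_h$ is the same in all tasks, so $I_{T;Z}=0$. Otherwise $\alpha=1/(4mn)<\beta\le\beta_1$, and

$$
\frac\beta\alpha\le\frac{m^2nI}b\le\frac{4mI}v.
$$

Hence $\min\{\beta/\alpha,1/p\}\le4\kappa$, and Lemma B.2 gives

$$
I_{T;Z}\le bp\beta_1\big(1+\log(4\kappa)\big)\le I.
$$

Finally, $w\ge pH'\beta$, so

$$
bw\ge\frac1{16}\min\left\{\frac Mm,\ \max\Big\{\frac{bH'}{m^2n},\frac{H'I}{\log(e+\kappa)}\Big\}\right\}
\gtrsim\min\Big\{1,\frac dm,\Psi-v\Big\}.
$$

Together with the previous family, this gives $\min\{1,\rho\}$. ∎

**Lemma B.1.** *Fix a learner and a family of cue instances.*

*(a) If each cue is absent from the data with probability at least $1/2$, then for some $\sigma$ we have both $\mathbb E\,\mathrm{Gap}\ge Rbw/8$ and $\mathbb P(\mathrm{Gap}\ge Rbw/16)\ge1/7$.*

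*(b) If $b=1$ and the cue is absent with probability at least $4\delta$, then $\mathbb P(\mathrm{Gap}\ge Rw/4)\ge2\delta$ for some $\sigma$.*

*Proof.* Fix a policy and condition on the test script containing cue $j$. Let $\epsilon_j(\sigma_j)$ be the probability of a mistake at or before the first occurrence of the cue. The history before that action does not depend on $\sigma$, so $\epsilon_j(0)+\epsilon_j(1)\ge1$. Distinct cues occur in disjoint sets of episodes, so

$$
\mathrm{Gap}\ge\frac{Rbw}2\,\bar\epsilon,\qquad \bar\epsilon=\frac1b\sum_{j=1}^b\epsilon_j(\sigma_j)\in[0,1].
$$

Draw $\sigma$ uniformly. Given that cue $j$ is absent from the data, $\sigma_j$ is a fair bit independent of the learned policy.

In case (a), this gives $\mathbb E\bar\epsilon\ge1/4$, and so the same holds for some fixed $\sigma$. Since $\bar\epsilon\le1$, it follows that $\mathbb P(\bar\epsilon\ge1/8)\ge1/7$.

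In case (b), it gives $\epsilon_1(\sigma_1)\ge1/2$ with probability at least $2\delta$, and we again fix $\sigma$. ∎

**Lemma B.2.** *In the last family of the proof of Theorem 4.1,*

$$
I_{T;Z}\le bp\beta\big(1+\log\min\{\beta/\alpha,1/p\}\big).
$$

*Proof.* The step and the bit $y$ are independent of the task and of the symbol sequence. The pair $(T,c_h)$ has the same law for all $h<H'$, and later symbols are zero. Thus $I_{T;Z}\le I_{T;c_0}$.

Each cue has marginal probability $\gamma=p\beta+(1-p)\alpha\ge\max\{\alpha,p\beta\}$. Its contribution to $I_{T;c_0}$ is

$$
p\beta\log\frac\beta\gamma+(1-p)\alpha\log\frac\alpha\gamma\le p\beta\log\min\{\beta/\alpha,1/p\}.
$$

Let $u_\theta=\mathbb P(c_0=0\mid T=\theta)$. Then $u_\theta\le u_0$ and $\bar u:=\mathbb Eu_T=u_0-bp(\beta-\alpha)$. The zero symbol contributes

$$
\mathbb E\Big[u_T\log\frac{u_T}{\bar u}\Big]\le\bar u\log\frac{u_0}{\bar u}\le u_0-\bar u\le bp\beta.
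$$

Adding the contributions proves the claim. ∎

*Proof of Theorem 4.2.* A script is now a binary $G\times H$ array. The encoder returns its current column $z$, and the decoders are $g_j(z)=z_j$ for $j\in[G]$. There are $2m$ equally likely tasks. Let

$$
\alpha=\min\{1/(2H'),\ v/8\}.
$$

We draw the instance at random. Choose $j^*$ uniformly from $[G]$. Row $j^*$ is always zero, the correct action is always zero, and the expert's decoder is $g_{j^*}$. For each other row and each task, an independent fair coin declares the row *packed* or *scattered* in that task. In each episode, these rows are generated independently:

- A packed row equals one at all steps $h<H'$ with probability $\alpha$.
- A scattered row equals one at a single uniform step $h<H'$ with probability $H'\alpha$.

All other entries are zero. At any step $h<H'$ and in any task, the entries outside row $j^*$ are independent Bernoulli$(\alpha)$ variables. Hence $I_{T;Z}=0$ for every outcome of the coins.

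Condition on the training tasks, and call a row *silent* if it is zero throughout the data. After averaging over the coins, the data in the rows $j\ne j^*$ are independent and identically distributed. Each such row is silent with probability

$$
\zeta\ge2^{-m}(1-\alpha)^{mn}\ge e^{-m-2\alpha mn}\ge e^{-d/2}.
$$

The posterior of $j^*$ is uniform on the silent rows. A proper learner therefore selects $j^*$ with probability at most

$$
\mathbb E\,\frac1{1+\mathrm{Bin}(G-1,\zeta)}\le\frac1{G\zeta}\le e^{-d/2}\le e^{-2}.
$$

Suppose that it selects $j\ne j^*$. Given the data, $j^*$ and $j$, the coins of row $j$ on the unsampled tasks are still fair. At least half of the tasks are unsampled, so row $j$ is scattered in the test task with probability at least $1/4$. In that case the policy errs before step $H'$ with probability $H'\alpha$. Averaging over the random instance,

$$
\mathbb E\,\mathrm{Gap}\ge(1-e^{-2})\cdot\frac14\cdot H'\alpha\cdot\frac R2\gtrsim R\min\{1,Hv\}.
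$$

Some fixed instance attains at least this average. ∎
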